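# Can One Clipping Threshold Serve Muon at Every Width?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-clipped Muon applies a scalar map to each entry of a noisy gradient, averages over a batch, and steps along the matrix sign. Under Cauchy-contaminated noise, its known convergence guarantee needs a threshold of order at least $\sqrt r$, where $r$ is the smaller matrix dimension. We determine how much of this growth is necessary. Every fixed clipping map makes the method diverge on a smooth convex objective once $r$ is large, at every batch size. For large batches, the critical threshold is $\Theta(r^{1/9})$ for hard clipping and $r^{1/2-o(1)}$ for smooth shrinkage. Over all maps it is $\Theta(\log\log r)$ if the noise law is known. If only bounds on the noise scales are known, its order lies between $\log r$ and $\log^{3/2}r$, and equals $\log r$ for pure Cauchy noise. The polynomial exponents come from a sharp nuclear-norm inequality for Hadamard powers.

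## 1 Introduction

Muon [2] replaces a gradient by its matrix sign, and several variants first transform the gradient entry by entry [3, 4]. Song, Bai, Zhang, Bullins and Gleich [1] call this *pre-clipping*. They analyze hard clipping and a new map, smooth shrinkage, under Gaussian noise contaminated by a Cauchy component. Without the matrix sign, their thresholds are constants. With it, both thresholds grow at least like $\sqrt r$, and this growth enters the sample complexity.

The factor $\sqrt r$ arises from a comparison of the nuclear and Frobenius norms, so it could be an artifact of the proof. We therefore ask:

> *How fast must the threshold grow with the dimension for pre-clipped Muon to converge?*

It must grow, and the rate depends strongly on the map. Clipping bends the mean gradient slightly. Applied to a low-rank matrix, this bend can produce a residual of high rank. The matrix sign gives all directions of the residual unit weight, and together they can outweigh the signal.

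**Contributions.**

*Amplification and reversal.* The $k$-th Hadamard power of a bounded matrix increases its nuclear norm by a factor $O(r^{(k-1)/(2k)})$, and this order is attained (Thm. 3.1). The extremal matrices show that no fixed map works in all dimensions (Thm. 3.3).

*Optimal maps.* We construct a redescending map with a polylogarithmic threshold. We also prove lower bounds over all maps, which are tight for known noise and for pure Cauchy noise of unknown scale (Thm. 4.1).

*Sharp thresholds for existing maps.* Hard clipping needs a threshold of order exactly $r^{1/9}$ (Thm. 5.3). For smooth shrinkage, the exponent $1/2$ cannot be lowered (Thm. 5.4).

**Organization.** Sec. 2 fixes the setting and Sec. 3 describes the reversal mechanism. Sec. 4 optimizes over maps, Sec. 5 gives the convergence results, and Sec. 6 works out a $512\times512$ example. The appendices contain related work, limitations and proofs.

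## 2 Preliminaries

**Notation.** Parameters are $r\times q$ matrices with $r\le q$. The spectral, Frobenius, nuclear and entry-wise maximum norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. For a compact SVD $A=U\Sigma V^T$, let $\operatorname{msign}(A)=UV^T$. We write $h[A]$ for $h$ applied entry-wise and $A^{\circ k}$ for the entry-wise $k$-th power. Put $\theta_k=(k-1)/(2k)$.

Fix $B,\sigma,\gamma>0$ and $\alpha\in(0,1]$. The letter $K$ denotes a constant at least $1$ that depends only on these four numbers and may change between occurrences. A constant $K_k$ may also depend on $k$.

### 2.1 Clipping Maps and Noise

A *clipping map* is a bounded, continuous, odd function $\varphi\not\equiv0$ on $\mathbb R$. The two studied in [1] are
$$C_\tau(x)=x\min\{1,\tau/|x|\},\qquad S_c(x)=xe^{-|x|/c}.$$
The noise laws of [1] form the class
$$\mathcal V=\{\nu_{s,y}:0\le s\le\sigma,\ 0<y\le\gamma\},\qquad \nu_{s,y}=(1-\alpha)\mathcal N(0,s^2)+\alpha\,\mathrm{Cauchy}(0,y).$$
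Let $\nu_\star=\nu_{\sigma,\gamma}$, with density $p$. The *processed mean* $m_\nu(g)=\mathbb E_{\xi\sim\nu}\,\varphi(g+\xi)$ is continuous and odd. With $G_t=\nabla F(X_t)$ and independent noise matrices $\Xi_t^{(l)}$, pre-clipped Muon is
$$\bar G_t=\frac1N\sum_{l=1}^N\varphi[G_t+\Xi_t^{(l)}],\qquad X_{t+1}=X_t-\eta_t\operatorname{msign}(\bar G_t).\tag{1}$$

### 2.2 Safety and Divergence

**Definition 2.1 (Safety).** The map $\varphi$ is *safe* for $\nu$ if there is $\kappa\ge4/5$ such that
$$\|m_\nu[G]-\kappa G\|_*\le\tfrac\kappa4\|G\|_*\qquad\text{whenever }\|G\|_\infty\le B.$$

Safety implies convergence (Prop. 5.2). The analysis in [1] uses the sufficient condition
$$|m_\nu(g)-g|\le\frac{|g|}{4\sqrt r}\qquad(|g|\le B),\tag{2}$$
which gives safety with $\kappa=1$ because $\|A\|_F\le\|A\|_*\le\sqrt r\|A\|_F$.

**Definition 2.2 (Divergence).** The pair $(\varphi,N)$ *diverges* under $\nu$ if, for every $L>0$, there are a convex $L$-smooth $F\ge0$ with $\|\nabla F\|_\infty\le B$ and a point $X_0$ with the following property. Run (1) with i.i.d. noise entries of law $\nu$ and any deterministic steps $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$. Then, with probability at least $0.99$, we have $G_t=G_0\ne0$ for all $t$ and $F(X_t)\to\infty$.

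## 3 Entry-wise Curvature Can Reverse the Matrix Sign

### 3.1 Amplification by Hadamard Powers

Condition (2) allows every bias to be amplified by $\sqrt r$. A polynomial bias is amplified less.

**Theorem 3.1 (Hadamard powers).** For every integer $k\ge3$ and every $G\in\mathbb R^{r\times q}$,
$$\|G^{\circ k}\|_*\le10\,r^{\theta_k}\,\|G\|_\infty^{k-1}\,\|G\|_*.$$
For every shape, this is sharp up to a factor depending only on $k$.

### 3.2 From Finite Differences to Divergence

To reverse the step, we seek $G$ and $\lambda>0$ for which $m_\nu[G]+\lambda G$ has low rank while $G$ has a large nuclear norm. Then $m_\nu[G]$ is close to $-\lambda G$ in nuclear norm, even if each entry is close to the corresponding entry of $G$. For $a=(a_0,\dots,a_k)$, put
$$\partial a=2^{-k}\sum_{j=0}^k(-1)^j\binom kj a_j.$$

**Proposition 3.2 (Reversal criterion).** Let $k\ge2$, $\lambda>0$, $\nu\in\mathcal V$ and $g_0,\dots,g_k\in[-B,B]$. Suppose the numbers $f_j=m_\nu(g_j)+\lambda g_j$ form an arithmetic progression. Put $\Lambda=\max_j|f_j|$ and $\delta=\lambda|\partial g|$. If $\delta>0$ and
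$$r\ge K_k\Big(1+\frac\Lambda\delta\Big)^{1/\theta_k}\max\Big\{1,\frac{\|\varphi\|_\infty^2}{N\delta^2}\Big\},$$
then $(\varphi,N)$ diverges under $\nu$.

The case $k=2$ detects every departure from linearity.

**Theorem 3.3 (No map works at every width).** For $\nu\in\mathcal V$, let
$$M=\max_{|g|\le B}|m_\nu(g)|,\qquad D=\min_{\kappa\in\mathbb R}\max_{|g|\le B}|m_\nu(g)-\kappa g|.$$
If $D>0$, then $(\varphi,N)$ diverges under $\nu$ whenever
$$r\ge K\Big(\frac MD\Big)^4\max\Big\{1,\frac{\|\varphi\|_\infty^2}{ND^2}\Big\}.$$
Under $\nu_\star$, every clipping map has $D>0$. Hence every fixed map diverges for all $N\ge1$ once $r$ is large.

**Remark 3.4.** Without clipping, the expected step is never reversed. For symmetric $\Xi$,
$$2\,\mathbb E\langle G,\operatorname{msign}(G+\Xi)\rangle=\mathbb E\langle G,\operatorname{msign}(\Xi+G)-\operatorname{msign}(\Xi-G)\rangle\ge0,$$
because $\operatorname{msign}$ is a subgradient of a convex function.

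## 4 Rational Shrinkage: A Map with a Polylogarithmic Threshold

Thm. 3.3 asks for a bounded map whose processed mean is almost linear. Averaging over Cauchy noise is harmonic extension to the upper half-plane, so we use a bounded analytic function that agrees with $z$ to high order. Define *rational shrinkage* by
$$Q(x)=x\Big(1-\operatorname{Re}\Big[\Big(\frac{x}{x+ia}\Big)^J\Big]\Big),\qquad J=\lceil\log_2(4\sqrt r)\rceil,\quad a=4(B+\gamma+\sigma\sqrt J).$$
When $\alpha=1$, omit the term $\sigma\sqrt J$. Like $S_c$, this map tends to zero at infinity.

Rescaling $\varphi$ by a positive number does not change (1). To compare arbitrary maps on a family $\mathcal W\subseteq\mathcal V$, we use the scale-invariant *effective threshold*
$$R_{\mathcal W}(\varphi)=\frac{B\,\|\varphi\|_\infty}{\inf_{\nu\in\mathcal W}\max_{|g|\le B}|m_\nu(g)|}.$$
A map that is safe throughout $\mathcal W$ has $m_\nu(B)\ge3B/5$, and hence $R_{\mathcal W}(\varphi)\le\frac53\|\varphi\|_\infty$.

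**Theorem 4.1 (Thresholds over all maps).** There is $K$ such that the following hold for all $q\ge r\ge K$ and $N\ge r^2$.

(i) **Unknown scales.** The map $Q$ is safe for every $\nu\in\mathcal V$, and $\|Q\|_\infty\le aJ$. This is $O(\log^{3/2}r)$ in general and $O(\log r)$ when $\alpha=1$. Conversely, if $R_{\mathcal V}(\varphi)\le(\log r)/K$, then $(\varphi,N)$ diverges under some $\nu\in\mathcal V$.

(ii) **Known law.** Some clipping map with $\|\varphi\|_\infty\le K\log\log r$ is safe for $\nu_\star$. Conversely, if $R_{\{\nu_\star\}}(\varphi)\le(\log\log r)/K$, then $(\varphi,N)$ diverges under $\nu_\star$.

## 5 Convergence Analysis

We work under the assumptions of [1, Sec. 5].

**Assumption 5.1.** The objective is $L$-smooth in Frobenius norm, $\Delta=F(X_0)-\inf F<\infty$, and $\|G_t\|_\infty\le B$. At step $t$, the $N$ noise matrices are independent of each other and of the past, and all their entries have a common law $\nu_t\in\mathcal V$.

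**Proposition 5.2 (Safety gives convergence).** Under Assumption 5.1, suppose $\varphi$ is safe for every $\nu_t$ and $\operatorname{Var}\varphi(g+\xi)\le v$ for $|g|\le B$ and $\xi\sim\nu_t$. Then (1) with $\eta_t=\sqrt{2\Delta/(LrT)}$ satisfies
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|_*\le2\sqrt{\frac{2Lr\Delta}T}+5r\sqrt{\frac{qv}N}.$$
For small $\varepsilon$, the right side is at most $\varepsilon$ with $TN=O(L\Delta r^3qv\varepsilon^{-4})$ samples.

**Table 1. Orders of growth in $r$.** Necessity refers to $N\ge r^2$, which covers the batch sizes in [1] and Prop. 5.2 for small $\varepsilon$.

| Map | Sufficient threshold | Necessary threshold | Variance bound $v$ |
|---|---|---|---|
| $S_c$ | $\sqrt r\log r$ [1] | $r^{1/2-o(1)}$ | $\sqrt r\log r$ [1] |
| $C_\tau$, as analyzed in [1] | $\sqrt r$ | not studied | $\sqrt r$ |
| $C_\tau$ | $r^{1/9}$ | $r^{1/9}$ | $r^{1/9}$ |
| Best map, unknown scales | $\log^{3/2}r$ | $\log r$ | $\log^{3/2}r$ |
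| Best map, unknown scale, $\alpha=1$ | $\log r$ | $\log r$ | $\log r$ |
| Best map, known law | $\log\log r$ | $\log\log r$ | $(\log\log r)^2$ |

### 5.1 The Threshold for Hard Clipping

**Theorem 5.3 (Hard clipping).**

(i) The map $C_\tau$ is safe for every $\nu\in\mathcal V$ if
$$\tau\ge\max\Big\{4(B+\alpha\gamma)\,r^{1/9},\ B+\sigma\sqrt{2\log(16\sqrt r)}\Big\}.$$

(ii) If $\tau\ge B$ and $r\ge K\tau^9\max\{1,\tau^8/N\}$, then $(C_\tau,N)$ diverges under $\nu_\star$. In particular, it diverges when $B\le\tau\le r^{1/9}/K$ and $N\ge r$.

### 5.2 The Threshold for Smooth Shrinkage

**Theorem 5.4 (Smooth shrinkage).** Fix $k\ge3$. If $c\ge B$ and $r\ge K_kc^{1/\theta_k}\max\{1,c^4/N\}$, then $(S_c,N)$ diverges under $\nu_\star$. In particular, it diverges when $B\le c\le r^{1/2-1/(2k)}/K_k$ and $N\ge r^2$.

**The exponent is set by where the map bends.** The leading bias of $C_\tau$, of order $1/\tau$, is a rescaling, which the matrix sign ignores. The next term is a cubic of size $\tau^{-3}$. Its amplification is $r^{1/3}$, which gives $\tau\asymp r^{1/9}$. Smooth shrinkage bends at the origin, and its mean has terms of order $1/c$ in arbitrarily high degree. These are amplified by nearly $\sqrt r$.

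## 6 A Worked Example

The implementation in [1] sets $c$ to a high quantile of the entry magnitudes. With exact gradients and an exact matrix sign, this rule can ascend at width $512$, although no entry exceeds the threshold.

Use the matrices $T(\cdot)$ of Appendix C.1 with $d=8$ and $k=3$. Put $Z=T(3,1,-1,-3)$, $P=T(1,-1,1,-1)$ and
$$G=T(1,\,0.15,\,-0.15,\,-1)=0.2875\,Z+0.1375\,P.$$
A quarter of the entries have magnitude $1$, so every quantile level above $0.8$ gives $c=1$. Then $S_1[G]=a'Z+b'P$, where $a'>0$ and $4b'=e^{-1}-0.45e^{-0.15}<0$.

The matrix $P$ is Hadamard, $\operatorname{rank}Z\le24$, and $\|Z\|_*\le1536\sqrt8$. For $U=\operatorname{msign}(S_1[G])$, Lem. C.2 gives
$$b'\langle P,U\rangle\ge\|a'Z+b'P\|_*-\|a'Z\|_*\ge|b'|(512-72)\sqrt{512}.$$
Therefore $\langle G,U\rangle\le(441.6-484)\sqrt8<0$, and every step increases $\langle G,X\rangle$. A momentum buffer started at zero stays a positive multiple of $G$, so it produces the same direction.

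## References

[1] Z. Song, C. S. Bai, Z. Zhang, B. Bullins, D. F. Gleich. Can entry-wise clipping give spectral control of stochastic gradients? arXiv:2605.27733, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[3] C. Si, D. Zhang, W. Shen. AdaMuon: Adaptive Muon optimizer. 2025.

[4] W. He et al. ROOT: Robust orthogonalized optimizer for neural network training. 2025.

[5] M. Smirnova, A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.

[6] J. Zhang, T. Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.

[7] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

[8] A. Gaponov, G. Malinovsky, E. Shulgin, P. Richtárik. How does Muon work in private deep learning? Scalable differentially private training via orthogonalization. arXiv:2610.24736, 2026.

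[9] B. Bhusal et al. Inner momentum for differentially private Muon. arXiv:2610.02738, 2026.

[10] F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

[11] H. Helson, J.-P. Kahane, Y. Katznelson, W. Rudin. The functions which operate on Fourier transforms. *Acta Math.* 102, 1959.

[12] T. Kato. Nonlinear semigroups and evolution equations. *J. Math. Soc. Japan* 19, 1967.

[13] B. Recht, M. Fazel, P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52, 2010.

[14] N. Puchkin, E. Gorbunov, N. Kutuzov, A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. AISTATS, 2024.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

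# Appendix

## A Related Work

**Failure of Muon variants.** The closest negative result is due to Smirnova and Kravatskiy [5]. They show that taking entry-wise signs before the matrix sign can give ascent on a noiseless $5\times5$ linear problem. Their construction inflates one entry, whose magnitude the sign discards. Our results allow the noise of [1], keep all true entries below the threshold, and cover maps whose mean is arbitrarily close to the identity. Zhang and Lin [6] prove a dimension-dependent slowdown from row normalization, and Parshakova et al. [7] prove nonconvergence on nonsmooth convex problems.

**Clipping and heavy tails.** Prop. 5.2 is the descent argument of [1] with a scalar factor removed. Splitting a clipped mean into a rescaling and a residual also appears for per-example norm clipping in [8, 9]. Guarantees for unclipped Muon such as [10] assume a finite moment of order greater than one, which Cauchy noise lacks.

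**Tools.** Product constructions that expose the nonlinearity of a function are in the spirit of the theory of functions operating on Fourier algebras [11]. Testing alignment through the norm of $m_\nu[G]+\lambda G$ follows Kato's characterization of accretivity [12]. The block decomposition in Lem. C.2 is standard in low-rank recovery [13].

## B Limitations

The lower bounds are worst-case statements about (1). They do not contradict the training gains in [1], and they do not cover other aggregators such as medians [14]. The sharp orders concern large batches; for small batches, Thms. 5.3(ii) and 5.4 give weaker necessary conditions. Thm. 5.3(i) uses the assumption that all entries share one noise law at each step. The advantage of $Q$ over $C_\tau$ is asymptotic, since $r^{1/9}$ is small at practical widths. For $\alpha<1$ and unknown scales, the gap between $\log r$ and $\log^{3/2}r$ remains open.

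## C Proofs for Sec. 3

### C.1 Two Matrix Lemmas

Let $d\ge4$ be a power of two, and let $H$ be a $d\times d$ Hadamard matrix whose entries sum to zero. For $d=4$, take $\operatorname{diag}(1,1,-1,-1)(\mathbf 1\mathbf 1^T-2I)$. For larger $d$, tensor this with a Sylvester matrix.

Put $n=d^k$. For $a=(a_0,\dots,a_k)$ and $x,y\in[d]^k$, define the $n\times n$ matrix
$$T(a)_{xy}=a_{j(x,y)},\qquad j(x,y)=\#\{i:H_{x_iy_i}=-1\}.$$

**Lemma C.1.** We have $\|T(a)\|_*\ge|\partial a|\,n^{3/2}$. If $a$ is an arithmetic progression, then $\|T(a)\|_*\le\max_j|a_j|\,n\sqrt d$.

*Proof.* For uniform $(x,y)$, the signs $H_{x_iy_i}$ are independent and unbiased. Hence $\langle T(a),H^{\otimes k}\rangle=n^2\partial a$. Since $\|H^{\otimes k}\|_{\rm op}=\sqrt n$, duality gives the first claim.

For the second, write $a_j=s+u(1-2j/k)$, so that $|s|+|u|=\max_j|a_j|$. Then $T(a)_{xy}=s+\frac uk\sum_iH_{x_iy_i}$. The matrix $(H_{x_iy_i})_{x,y}$ is a tensor product of $H$ with $k-1$ all-ones matrices. It has rank $d$ and nuclear norm $n\sqrt d$. The $n\times n$ all-ones matrix has nuclear norm $n$. ∎

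**Lemma C.2.** If $\operatorname{rank}A\le n$, then for every $E$,
$$\|A+E\|_*\ge\|A\|_*+\|E\|_*-3n\|E\|_{\rm op}.$$
Consequently, $\langle A,\operatorname{msign}(A+E)\rangle\ge\|A\|_*-3n\|E\|_{\rm op}$.

*Proof.* Let $\Pi_1,\Pi_2$ project onto the column and row spaces of $A$. Deleting off-diagonal blocks does not increase the nuclear norm, so
$$\|A+E\|_*\ge\|A+\Pi_1E\Pi_2\|_*+\|\Pi_1^\perp E\Pi_2^\perp\|_*.$$
The first term is at least $\|A\|_*-n\|E\|_{\rm op}$. The second is at least $\|E\|_*-2n\|E\|_{\rm op}$, because $E-\Pi_1^\perp E\Pi_2^\perp=\Pi_1E+\Pi_1^\perp E\Pi_2$. Finally, $\langle A,\operatorname{msign}(A+E)\rangle\ge\|A+E\|_*-\|E\|_*$. ∎

### C.2 Proof of Thm. 3.1

Scale so that $\|G\|_\infty=1$. Factor $G=UV^T$ with $\|U\|_F\|V\|_F=\|G\|_*$, and let $u_i,v_j$ be the rows of $U,V$. Order the rows so that $|u_1|\ge|u_2|\ge\cdots$.

For a power of two $s\le r$, consider the rows $s\le i<2s$. They satisfy $|u_i|\le\beta:=\|U\|_F/\sqrt s$. Call column $j$ *light* if $\beta|v_j|\le s^{1/(2k)}$.

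**Light columns.** Since $G_{ij}^k=\langle u_i^{\otimes k},v_j^{\otimes k}\rangle$, this block of $G^{\circ k}$ has nuclear norm at most
$$\sqrt s\Big(\sum_{j\text{ light}}(\beta|v_j|)^{2k}\Big)^{1/2}\le\sqrt s\,s^{\theta_k}\beta\|V\|_F=s^{\theta_k}\|G\|_*.$$

**Remaining columns.** Their number is $h\le\beta^2\|V\|_F^2s^{-1/k}$. This block has rank at most $s$ and entries bounded by $1$. Its nuclear norm is therefore at most $\sqrt s\sqrt{sh}\le s^{\theta_k}\|G\|_*$.

Summing over $s$ gives the factor $2r^{\theta_k}/(1-2^{-1/3})<10r^{\theta_k}$.

**Sharpness.** Take $a_j=1-2j/k$. The sequence $(a_j^k)_j$ has $\partial$ equal to $k!/k^k$. By Lem. C.1,
$$\|T(a)^{\circ k}\|_*\ge k!\,k^{-k}n^{\theta_k}\|T(a)\|_*.$$
Choose the largest admissible $n\le r$ and pad with zeros. If $r<4^k$, a single nonzero entry suffices. ∎

### C.3 Proof of Prop. 3.2

**A reversed matrix.** Let $d\ge4$ be the least power of two with $d^{(k-1)/2}\ge4\Lambda/\delta$. Then $n=d^k$ is at most $(1+\Lambda/\delta)^{1/\theta_k}$ times a constant depending on $k$. In particular, $n\le r$ if $K_k$ is large. By Lem. C.1,
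$$\|m_\nu[T(g)]+\lambda T(g)\|_*=\|T(f)\|_*\le\Lambda n\sqrt d\le\tfrac\delta4n^{3/2}\le\tfrac\lambda4\|T(g)\|_*.$$

Let $G$ be a $\lfloor r/n\rfloor\times\lfloor q/n\rfloor$ array of copies of $T(g)$, padded with zeros, and let $A=m_\nu[G]$. Tiling multiplies nuclear norms by $\sqrt{\lfloor r/n\rfloor\lfloor q/n\rfloor}$, and $m_\nu(0)=0$. Hence
$$\operatorname{rank}A\le n,\qquad\|A+\lambda G\|_*\le\tfrac\lambda4\|G\|_*,\qquad\lambda\|G\|_*\ge\tfrac\delta2\sqrt{nrq}.$$

**Sampling noise.** At gradient $G$, write the processed average as $A+E$ and put $U=\operatorname{msign}(A+E)$. Since $\|A\|_*\ge\frac34\lambda\|G\|_*$, Lem. C.2 yields
$$\lambda\langle G,U\rangle=\langle A+\lambda G,U\rangle-\langle A,U\rangle\le-\tfrac\lambda2\|G\|_*+3n\|E\|_{\rm op}.$$
An $r\times q$ matrix with independent centered entries of sub-Gaussian norm at most $b$ has expected spectral norm $O(b\sqrt q)$ [15, Thm. 4.4.5]. For $E$, Hoeffding's inequality gives $b=O(\|\varphi\|_\infty/\sqrt N)$. With $K_k$ large, the hypothesis on $r$ therefore gives $3n\,\mathbb E\|E\|_{\rm op}\le\frac\delta8\sqrt{nrq}$. Thus
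$$\zeta:=-\langle G,U\rangle/\|G\|_*\in[-1,1],\qquad\mathbb E\zeta\ge\tfrac14.$$

**The objective.** Put $u_0=\|G\|_F^2/L$ and
$$F(X)=\int_0^{\langle G,X\rangle}C_1(u/u_0)\,du.$$
This function is nonnegative, convex and $L$-smooth, with $\|\nabla F\|_\infty\le B$. Its gradient equals $G$ wherever $\langle G,X\rangle\ge u_0$. Choose $X_0$ with $\langle G,X_0\rangle=u_0+10\|G\|_*$. Until the iterates leave this half-space,
$$\langle G,X_t\rangle=\langle G,X_0\rangle+\|G\|_*Y_t,\qquad Y_t=\sum_{i<t}\eta_i\zeta_i,$$
where the $\zeta_i$ are i.i.d. copies of $\zeta$.

Hoeffding's lemma gives $\mathbb Ee^{-s\zeta}\le e^{-s/4+s^2/2}$ for $s\ge0$. Hence $e^{-Y_t/2}$ and $\exp(-Y_t/4+\sum_{i<t}\eta_i/32)$ are nonnegative supermartingales. The maximal inequality for the first gives $\mathbb P(\inf_tY_t\le-10)\le e^{-5}<0.01$. The second is almost surely bounded, so $Y_t\to\infty$ almost surely. ∎

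### C.4 Proof of Thm. 3.3

**Finding a progression.** Put $\lambda=M/B$, $f(g)=m_\nu(g)+\lambda g$ and $\Lambda=\max_{|g|\le B}|f(g)|$. Since $D>0$, we have $0<\Lambda\le2M$. Choose $g_2\in[-B,B]$ with $f(g_2)=\Lambda$, and set
$$w(g)=g-g_2f(g)/\Lambda,\qquad W=\max_{|g|\le B}|w(g)|.$$

We claim that $W\ge DB/(4M)$. This is clear if $W\ge B/2$, because $D\le M$. Otherwise $|g_2|\ge|g_2f(B)/\Lambda|\ge B/2$. Then $|f(g)-\Lambda g/g_2|\le4MW/B$ on $[-B,B]$, so $D\le4MW/B$.

By oddness, some $g_1$ has $|w(g_1)|=W$ and $f(g_1)\ge0$. By continuity, some $g_0\in[-B,B]$ has $f(g_0)=2f(g_1)-\Lambda$. The three values $f(g_j)$ form a progression, and $w(g_2)=0$. Therefore
$$4|\partial g|=|w(g_0)-2w(g_1)|\ge W.$$
Prop. 3.2 applies with $k=2$ and $\delta\ge D/16$.

**Nonlinearity under $\nu_\star$.** The density $p$ is analytic on $|\operatorname{Im}z|<\gamma$, and $|p(x+iy)|\le K/(1+x^2)$ for $|y|\le\gamma/2$. Hence $m_{\nu_\star}=\varphi*p$ extends analytically, with
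$$|m_{\nu_\star}(z)|\le K\|\varphi\|_\infty\qquad(|\operatorname{Im}z|\le\gamma/2).\tag{3}$$
If $D=0$, this function is linear and bounded on $\mathbb R$, so it vanishes. The Fourier transform of $p$ has no zeros, so Wiener's Tauberian theorem says that its translates span a dense subspace of $L^1$. This forces $\varphi\equiv0$, a contradiction. ∎

## D Proofs for Sec. 4

### D.1 Upper Bounds

**Part (i).** Let $w(z)=z/(z+ia)$ and $\Psi(z)=z(1-w(z)^J)$. On the real line, $Q=\operatorname{Re}\Psi$, and $Q$ is odd. On the closed upper half-plane, $|w|\le\min\{1,|z|/a\}$ and $|1-w|=a/|z+ia|\le1$. Consequently,
$$|\Psi|\le J|z|\,|1-w|\le aJ,\qquad|\Psi'-1|=|w^J(1+J(1-w))|\le(J+1)(|z|/a)^J.$$

By the Poisson formula, the mean of $Q$ under Cauchy noise of scale $y\le\gamma$ is $\operatorname{Re}\Psi(g+iy)$. Here $|g+iy|\le a/4$ for $|g|\le B$. If $\alpha<1$, the Gaussian component $\xi$ satisfies
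$$(\mathbb E|g+\xi|^J)^{1/J}\le B+\sigma\sqrt J\le a/4.$$
Thus $|m_\nu'-1|\le(J+1)4^{-J}\le2^{-J}$ on $[-B,B]$. Since $m_\nu(0)=0$, this gives (2).

**Part (ii).** Let $b=\pi/(8\gamma)$, and let $\ell=O(\log r)$ be the least positive integer with $\tanh^{2\ell}(bB)\le1/(4\sqrt r)$. Define
$$\mu(z)=\frac1b\sum_{j=0}^{\ell-1}\frac{\tanh^{2j+1}(bz)}{2j+1}.$$
Then $\mu'(z)=1-\tanh^{2\ell}(bz)$, so $\mu$ satisfies (2). On $|\operatorname{Im}z|\le2\gamma$ we have $|\tanh(bz)|\le1$, and hence $|\mu|\le(1+\log\ell)/b$. It remains to realize $\mu$ as a processed mean.

The bounded harmonic function $\operatorname{Re}\mu$ has the same odd boundary values $\tilde\mu(x)=\operatorname{Re}\mu(x+2i\gamma)$ on both sides of this strip. The Poisson formula for a strip gives $\mu=\tilde\mu*\chi$ on $\mathbb R$, where $\hat\chi(\omega)=1/\cosh(2\gamma\omega)$.

We have $\hat p(\omega)\ge\alpha e^{-\gamma|\omega|}$ and, for $\omega\neq0$, $|\hat p'(\omega)|\le(\gamma+\sigma^2|\omega|)\hat p(\omega)$. So $\hat\chi/\hat p$ and its weak derivative lie in $L^2$. By Plancherel and Cauchy–Schwarz, $\hat\chi/\hat p$ is the Fourier transform of a real even function $\chi_0\in L^1$, which does not depend on $r$. The clipping map $\varphi=\tilde\mu*\chi_0$ satisfies $\varphi*p=\mu$ and $\|\varphi\|_\infty\le K\log\log r$. ∎

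### D.2 Lower Bounds

Let $\mathcal W$ be $\mathcal V$ or $\{\nu_\star\}$, and suppose $(\varphi,N)$ diverges under no $\nu\in\mathcal W$. We may assume $R:=R_{\mathcal W}(\varphi)\le\log r$. Rescale so that $\|\varphi\|_\infty=R$. Then $\inf_{\nu\in\mathcal W}\max_{|g|\le B}|m_\nu(g)|=B\le R$.

Thm. 3.3, with $M\le R$ and $N\ge r^2$, shows that
$$\min_\kappa\max_{|g|\le B}|m_\nu(g)-\kappa g|\le\epsilon:=KRr^{-1/4}\qquad(\nu\in\mathcal W).\tag{4}$$
Take $r$ large enough that $\epsilon\le B/2$.

**Part (ii).** The slope in (4) satisfies $1/2\le|\kappa|\le2$. Let $h(z)=(m_{\nu_\star}(z)-\kappa z)/R$ and
$$\Omega_R=\{x+iy:|x|<5R,\ |y|<\gamma/2\}\setminus[-B,B].$$
By (3) and (4), $|h|\le K$ on $\Omega_R$ and $|h|\le Kr^{-1/4}$ on $[-B,B]$. The two-constants theorem [16, Sec. 4.3] gives $|h(z)|\le Kr^{-\omega(z)/4}$, where $\omega(z)$ is the harmonic measure of $[-B,B]$ in $\Omega_R$.

Comparison with $\Omega_B$ shows that $\omega(2B)\ge1/K$. Harnack's inequality along $[2B,4R]$, using $O(R)$ discs of radius $\min\{B,\gamma/2\}$, then gives $\omega(4R)\ge e^{-KR}$. On the other hand, $|h(4R)|\ge(2R-R)/R=1$. Hence $\log r\le Ke^{KR}$, which proves the claim.

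**Part (i): harmonic extension.** Let $u$ be the Poisson integral of $\varphi$. Then $m_{\nu_{0,y}}(x)=(1-\alpha)\varphi(x)+\alpha u(x+iy)$, which tends to $\varphi(x)$ uniformly on $[-B,B]$ as $y\to0$. By (4) and the normalization, there is $\kappa$ with
$$|\varphi(x)-\kappa x|\le\epsilon\ \text{ on }[-B,B],\qquad\tfrac12\le|\kappa|\le2R/B.$$
It follows that, for each $y\in(0,\gamma]$, the function $x\mapsto u(x+iy)$ is within $2\epsilon/\alpha$ of a linear function on $[-B,B]$.

Replace $\varphi$ by $\kappa x$ on $[-B,B]$. The new Poisson integral $\tilde u$ differs from $u$ by at most $\epsilon$. For a bounded odd function $\phi$ that is linear near zero, the Poisson integral can be written as
$$\frac2\pi\operatorname{Im}\int_0^\infty\phi(t)\frac{z^2}{t(t^2-z^2)}\,dt.$$
For $\phi(t)=t$, the same expression equals $\operatorname{Re}z$. Subtracting and expanding gives, for $|z|<B$ and $\operatorname{Im}z>0$,
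$$\tilde u(z)-\kappa\operatorname{Re}z=\operatorname{Im}\Phi(z),\qquad\Phi(z)=\frac2\pi\sum_{j\ge1}c_j(z/B)^{2j},$$
where
$$c_j=\int_0^1\big(\varphi(B/s)-\kappa B/s\big)s^{2j-1}\,ds,\qquad|c_j|\le3R.$$

**Part (i): small moments.** Put $\rho=\min\{B/4,\gamma\}$ and $h=\rho r^{-1/16}$. At $z=\rho e^{i\vartheta}$ with $0<\vartheta<\pi$, near-linearity gives
$$|\operatorname{Im}(\Phi(z+h)-2\Phi(z)+\Phi(z-h))|\le K\epsilon.$$
Also $|\Phi^{(4)}|\le KR$ on $|z|\le B/2$. Taylor's theorem yields
$$|\operatorname{Im}\Phi''(\rho e^{i\vartheta})|\le K(\epsilon h^{-2}+Rh^2)\le KRr^{-1/8}.$$
Taking sine coefficients in $\vartheta$ shows that $|c_j|\le K^jRr^{-1/8}$ for all $j\ge2$.

**Part (i): a test polynomial.** For odd $\ell$, let $\mathsf T_\ell$ be the Chebyshev polynomial and put $P(s)=\mathsf T_\ell(s)^6/s^3$. This polynomial is a combination of the $s^{2j-1}$ with $2\le j<3\ell$, and its coefficients have absolute sum at most $3^{6\ell}$. Therefore, for a constant $K_0>1$,
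$$\Big|\int_0^1\big(\varphi(B/s)-\kappa B/s\big)P(s)\,ds\Big|\le K_0^\ell Rr^{-1/8}.$$
On $[0,1]$ we have $|\mathsf T_\ell(s)|=|\sin(\ell\arcsin s)|\le\min\{1,\ell s\}$. On $[0,1/\ell]$ we have $|\mathsf T_\ell(s)|\ge\ell s/2$. Thus $P\ge0$ on $[0,1]$, and
$$\int_0^1P(s)\,ds\le\ell^2,\qquad\int_0^1\frac{P(s)}s\,ds\ge\frac{\ell^3}{192}.$$
Choose the largest odd $\ell$ with $K_0^\ell\le r^{1/8}$. Then $B\ell^3/384\le R\ell^2+R$, so $R\ge B\ell/768\ge(\log r)/K$. ∎

## E Proofs for Sec. 5

### E.1 Proof of Prop. 5.2

Let $\kappa_t$ be the safety constant for $\nu_t$. Put $E_t=\bar G_t/\kappa_t-G_t$ and $U_t=\operatorname{msign}(\bar G_t)=\operatorname{msign}(G_t+E_t)$. Then
$$\langle G_t,U_t\rangle\ge\|G_t+E_t\|_*-\|E_t\|_*\ge\|G_t\|_*-2\|E_t\|_*.$$
Safety and independence across the batch give
$$\mathbb E_t\|E_t\|_*\le\tfrac14\|G_t\|_*+\tfrac54\sqrt r\sqrt{rqv/N}.$$
Since $\|U_t\|_F^2\le r$, smoothness implies
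$$\mathbb E_tF(X_{t+1})\le F(X_t)-\tfrac\eta2\|G_t\|_*+\tfrac52\eta r\sqrt{qv/N}+\tfrac12L\eta^2r.$$
Sum over $t$ and substitute $\eta$. ∎

**Variance bounds in Table 1.** For $C_\tau$ with $\tau>B$, one may take $v=(1-\alpha)\sigma^2+4\alpha\gamma\tau/\pi$ [1, App. E]. For $Q$, the bound $|Q(x)|\le\min\{2|x|,aJ\}$ gives $|Q(g+\xi)|\le2B+2\min\{|\xi|,aJ/2\}$. A Cauchy variable of scale at most $\gamma$ has $\mathbb E\min\{\xi^2,b^2\}\le4\gamma b/\pi$ [1, App. E]. Hence $v=8B^2+8\sigma^2+16\alpha\gamma aJ/\pi$ suffices. For the known-law map, take $v=\|\varphi\|_\infty^2$.

### E.2 Proof of Thm. 5.3(i)

Under $\nu_{s,y}$, write the processed mean as $(1-\alpha)m_{\rm G}+\alpha m_{\rm C}$. For either component, the derivative is $\mathbb P(|g+\xi|<\tau)$.

**Gaussian component.** On $[-B,B]$,
$$|m_{\rm G}'-1|\le2e^{-(\tau-B)^2/(2\sigma^2)}\le\frac1{8\sqrt r}.$$
Hence $\|m_{\rm G}[G]-G\|_*\le\|G\|_*/8$.

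**Cauchy component.** Put $w=\tau+iy=|w|e^{i\vartheta}$. For $|g|\le B$,
$$m_{\rm C}'(g)=1-\frac{\arg(w-g)+\arg(w+g)}\pi=1-\frac{2\vartheta}\pi-\sum_{j\ge1}\frac{\sin(2j\vartheta)}{\pi j|w|^{2j}}\,g^{2j}.$$
Since $|\sin(2j\vartheta)|\le2jy/|w|$, integration gives
$$m_{\rm C}(g)=\Big(1-\frac{2\vartheta}\pi\Big)g-\sum_{j\ge1}b_jg^{2j+1},\qquad|b_j|\le\frac{2\gamma}{3\pi\tau^{2j+1}}.$$
We have $\theta_{2j+1}=j/(2j+1)\le(2j+1)/9$, because $(4j-1)(j-1)\ge0$. By Thm. 3.1,
$$\alpha\sum_{j\ge1}|b_j|\,\|G^{\circ(2j+1)}\|_*\le\frac{20}{3\pi}\sum_{j\ge1}\Big(\frac{(B+\alpha\gamma)r^{1/9}}\tau\Big)^{2j+1}\|G\|_*\le\frac{\|G\|_*}{9\pi}.$$

Take $\kappa=1-2\alpha\vartheta/\pi$. Since $\alpha\vartheta\le\alpha\gamma/\tau\le1/4$, we have $\kappa>4/5$. The total relative error is at most $\frac18+\frac1{9\pi}<\frac15<\frac\kappa4$. ∎

### E.3 Proofs of Thms. 5.3(ii) and 5.4

**Lemma E.1.** Let $\varphi_u$ be $C_u$ or $S_u$, with processed mean $m_u$ under $\nu_\star$. Suppose that, for some $b>0$,
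$$m_u(g)=\kappa_ug+u^{-b}\psi_u(g),$$
where $\kappa_u\to1$ and $\psi_u\to\psi$ uniformly on $[-B,B]$ as $u\to\infty$. Suppose also that $\psi$ is smooth and $\psi^{(k)}\not\equiv0$ there, with $k\ge2$. Then $(\varphi_u,N)$ diverges under $\nu_\star$ whenever $u\ge B$ and
$$r\ge K_ku^{b/\theta_k}\max\{1,u^{2b+2}/N\}.$$

*Proof.* Choose a short progression $s_0,\dots,s_k$ in $(-B,B)$ near a point where $\psi^{(k)}\ne0$. Then $\beta:=\partial(\psi(s_j))_j\ne0$.

Take $\lambda=\kappa_u$. The function $m_u(g)+\lambda g$ tends uniformly to $2g$. For large $u$ it therefore takes the value $2s_j$ at some $g_j\in[-B,B]$, and $g_j\to s_j$. Since $\partial$ annihilates progressions,
$$2\kappa_u\,\partial g=-u^{-b}(\beta+o(1)).$$
So for $u$ above some $u_0$, Prop. 3.2 applies with $\delta\ge|\beta|u^{-b}/4$, $\Lambda\le2B$ and $\|\varphi_u\|_\infty\le u$.

For $u\in[B,u_0]$, the quantity $D$ of Thm. 3.3 is positive and continuous in $u$. It is therefore bounded below, and that theorem covers this range after enlarging $K_k$. ∎

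In both applications, take $\kappa_u=m_u'(0)$, which tends to $1$. Then $\psi_u(0)=\psi_u'(0)=0$. Bounded pointwise convergence of $\psi_u''$ therefore implies uniform convergence of $\psi_u$.

**Hard clipping.** We have $m_\tau''(g)=p(\tau+g)-p(\tau-g)$, and $x^3p'(x)\to-2\alpha\gamma/\pi$ as $x\to\infty$. Hence $\tau^3m_\tau''(g)\to-4\alpha\gamma g/\pi$ uniformly on $[-B,B]$. Lem. E.1 with $b=k=3$ and $\psi(g)=-2\alpha\gamma g^3/(3\pi)$ proves Thm. 5.3(ii).

**Smooth shrinkage.** The derivative $S_c'$ is Lipschitz, and for $x\ne0$,
$$cS_c''(x)=-\operatorname{sign}(x)\,e^{-|x|/c}(2-|x|/c).$$
This is bounded by $2$ in absolute value and tends to $-2\operatorname{sign}(x)$. Hence $cm_c''(g)\to-2\,\mathbb E\operatorname{sign}(g+\xi)$ boundedly, and the limit $\psi$ satisfies $\psi'''=-4p$.

A real-analytic probability density is not a polynomial on any interval. Thus $\psi^{(k)}\not\equiv0$ on $[-B,B]$ for every $k\ge3$, and Lem. E.1 with $b=1$ proves Thm. 5.4. ∎
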